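# A Short Convergence Proof for Branch-and-Bound with Lagrangian Underestimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Voorhis proposed a branch-and-bound algorithm for nonconvex quadratically constrained quadratic programs that minimizes a convex underestimate of the Lagrangian and takes one subgradient step at each node. His main theorem states that every infinite path of the search tree converges to a global solution. We derive feasibility and optimality of the limit together, from one inequality for the distance between the multipliers and a fixed vector. The proof covers every exhaustive partitioning process when the convexification coefficients stay bounded, as the original proof tacitly assumes. It also covers coefficients that grow linearly with unbounded multipliers, provided that the squared box diameter at level $k$ is $o(1/\log k)$, as it is under longest-edge bisection. An example shows that this rate is sharp, so the theorem is false if read with neither condition.

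**Key words:** Lagrangian dual, Convex underestimate, Branch-and-bound, Subgradient method, Quadratically constrained quadratic program

## 1. Introduction

We consider the problem

$$
\text{(QCQP)}\qquad z^*=\min\{f^0(x):\ f^i(x)\leqslant b_i,\ i=1,\dots,m,\ \ x\in X\},
$$

where $X\subset\mathbb R^n$ is a compact box and $f^i(x)=c_i^Tx+x^TQ^ix$ with $Q^i$ symmetric. Write $g_i=f^i-b_i$ and $g=(g_1,\dots,g_m)$. The Lagrangian is

$$
\phi(x,v)=f^0(x)+v^Tg(x),\qquad v\geqslant0 .
$$

Ben-Tal et al. [1], Dür and Horst [3] and Dür [2] showed that partitioning reduces the duality gap of a nonconvex program, and obtained convergent branch-and-bound methods. Their bounds come from solving a dual problem on each region. The convergent version of the LagInt algorithm of Van Voorhis [9] does much less work at a node. It minimizes a convex underestimate of $\phi(\cdot,v)$ once, moves $v$ by one subgradient step, and passes the result to the children.

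The main theorem of [9], Proposition 3.2, asserts that the limit point of every infinite path is a global solution. Its proof, the only one we know, rests on three lemmas. The first says that the error of the underestimate vanishes. The second says that the multipliers of slack constraints tend to zero. The third excludes an infeasible limit by driving a multiplier to infinity. Complementary slackness then gives optimality.

The proof below needs no limit of the multipliers, no analysis of their coordinates and no complementary slackness. If the limit point $\bar x$ is not a solution, whether through infeasibility or through its objective value, then $\phi(\bar x,w)$ exceeds all the computed lower bounds by a fixed margin for some $w\geqslant0$. Every late step then reduces the squared distance from the multipliers to $w$, and these reductions have an infinite sum.

The distance estimate is the classical one for subgradient methods; see Polyak [7]. Zinkevich [10] used it for objectives that change at every step (see also Orabona [6]). In convex programming, dual subgradient steps are known to yield feasibility and optimality of averaged primal iterates [5]. Our contribution is to apply the estimate along a path of the tree, where the shrinking boxes make averaging and convexity unnecessary.

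One point in the statement needs care. The convexification coefficients depend on $v$, but the proof of Lemma 3.1 in [9] treats them as constants. We prove the theorem for every exhaustive partitioning process when they are bounded. We also prove it for unbounded coefficients of linear growth in $v$, unless the boxes shrink extremely slowly. In that remaining case the limit is still feasible, but we show by example that it need not be optimal.

Section two recalls the underestimates. Section three contains the algorithm and the complete convergence proof. Section four, which that proof does not use, treats slow partitioning, and section five concludes.

## 2. Convex underestimates

Fix $v\geqslant0$ and a box $B=[\ell,u]\subset X$ of Euclidean diameter $\delta$. Let $Q=(q_{jr})=Q^0+\sum_iv_iQ^i$. The underestimates of [9] have the form

$$
\hat L(x)=\phi(x,v)-\sum_{j=1}^np_j(x_j-\ell_j)(u_j-x_j),
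$$

where the coefficients $p_j\geqslant0$ make $Q+\operatorname{diag}(p)$ positive semidefinite. One choice shifts the spectrum of $Q$ by taking all $p_j$ equal. The other is the termwise rule

$$
p_j=\sum_{r\ne j}|q_{jr}|+\max\{0,-q_{jj}\}. \tag{1}
$$

We assume throughout that, for a constant $C$,

$$
\max_jp_j\leqslant C(1+\|v\|). \tag{2}
$$

Since $Q$ is affine in $v$, this holds for rule (1), and for any spectral shift that exceeds the least admissible one by a bounded amount. It holds trivially for bounded coefficients.

As in [4], the inequality $0\leqslant(x_j-\ell_j)(u_j-x_j)\leqslant(u_j-\ell_j)^2/4$ gives

$$
0\leqslant\phi(x,v)-\hat L(x)\leqslant\tfrac14\delta^2\max_jp_j,\qquad x\in B. \tag{3}
$$

In particular, $\hat L(x)\leqslant f^0(x)$ at each feasible point of $B$.

## 3. A Branch-and-Bound Algorithm

We restate the convergent version of LagInt. Each box in a list $S$ carries a lower bound $lb$, a multiplier $v\geqslant0$ and its level $k$ in the tree. Initially $S=\{X\}$, with $v=0$, $k=1$, and finite bounds $lb\leqslant\min_Xf^0$ and $ub=ub_0\geqslant\max_Xf^0$. Whenever a feasible point with value at most $ub$ is found, it becomes the incumbent and its value replaces $ub$.

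**Iteration** (repeated while $S\neq\emptyset$)

1. Remove from $S$ a box $B$ with the least lower bound.
2. Find a minimizer $x$ of $\hat L$ over $B$ and set $lb\leftarrow\max\{lb,\hat L(x)\}$. If $lb>ub$, discard $B$ and end the iteration. Otherwise let $\xi_i=g_i(x)$ if $g_i(x)>0$ or $v_i>0$, and $\xi_i=0$ if not. Put
$$
v^+=P_{v\geqslant0}\Big[v+\frac1k\,\frac{\xi}{\|\xi\|}\Big],
$$
where $P_{v\geqslant0}$ is the projection onto the nonnegative orthant, and $v^+=v$ if $\xi=0$.
3. Shrink $B$ by range reduction tests [8], which delete no optimal solution.
4. Look for a better incumbent by Newton's method.
5. Apply the interval Newton method to the Fritz John conditions. Discard $B$ if the method proves that $B$ contains no Fritz John point, or if it finds the only one, which is then tested as an incumbent. Otherwise split $B$ into two boxes and add them to $S$ with bound $lb$, multiplier $v^+$ and level $k+1$.

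The splitting is *exhaustive*: diameters tend to zero along every infinite path. In the definition of $\xi$ we use $f^i-b_i$, as the proofs in [9] do; its pseudocode omits $b_i$.

The vectors $\xi$ and $g(x)$ differ only in coordinates where $v_i=0$ and $g_i(x)<0=\xi_i$. Hence

$$
v^T\xi=v^Tg(x),\qquad \xi\geqslant g(x),\qquad\|\xi\|\leqslant G:=\max_X\|g\|. \tag{4}
$$

We first record the usual invariant of branch-and-bound, which includes Proposition 3.1 of [9].

**PROPOSITION 3.1.** *Suppose that QCQP is feasible. Between iterations, either the incumbent is optimal, or some box in $S$ contains an optimal solution and has $lb\leqslant z^*$. In particular, if the algorithm terminates, the incumbent is optimal.*

*Proof.* Fix an optimal solution $x^*$. By (3), every bound computed on a box containing $x^*$ is at most $z^*\leqslant ub$. Thus $x^*$ survives Steps 2 and 3. Since $x^*$ is a Fritz John point, Step 5 either passes it to a child or leaves an optimal incumbent. □

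Now consider an infinite path $B^1\supset B^2\supset\cdots$ of boxes processed by the algorithm. Let $\delta_k$ be the diameter of $B^k$, and let $v^k,x^k,\xi^k$ be its vectors in Step 2. Write $z_k$ for the minimum of its underestimate and $e_k=\phi(x^k,v^k)-z_k$ for the error at $x^k$. The boxes shrink to a point $\bar x$, so $x^k\to\bar x$.

Put $\bar z=z^*$ if QCQP is feasible, and $\bar z=ub_0$ otherwise. When $B^{k+1}$ is selected, its bound is at least $z_k$ and is the least in $S$. This bound is also at most $ub$, because $B^{k+1}$ is not discarded. By Proposition 3.1, it follows that $z_k\leqslant\bar z$, that is,

$$
\phi(x^k,v^k)\leqslant\bar z+e_k. \tag{5}
$$

**PROPOSITION 3.2.** *The limit point $\bar x$ of an infinite path is a global optimal solution of QCQP whenever $e_k\to0$. In particular, this is so in each of the following cases:*

*(a) the coefficients $p_j$ are bounded along the path, the exhaustive partitioning process being arbitrary;*

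*(b) $\delta_k^2\log k\to0$, with no assumption on the multipliers.*

*Proof.* In case (a), $e_k\to0$ by (3). The step at level $k$ has length at most $1/k$, so $\|v^k\|\leqslant1+\log k$. Hence $e_k\to0$ in case (b) as well, by (2) and (3).

Suppose that $\bar x$ is not a global optimal solution. Then there are $w\geqslant0$ and $\eta>0$ with

$$
\phi(\bar x,w)>\bar z+\eta .
$$

Indeed, take $w=0$ if $\bar x$ is feasible, and a large multiple of the $i$th unit vector if $g_i(\bar x)>0$. By (4) and (5), for all large $k$,

$$
(v^k-w)^T\xi^k\leqslant\phi(x^k,v^k)-\phi(x^k,w)\leqslant\bar z+e_k-\phi(x^k,w)\leqslant-\eta .
$$

In particular, $\xi^k\ne0$. The projection does not increase the distance to $w$, so

$$
\|v^{k+1}-w\|^2\leqslant\Big\|v^k-w+\frac{\xi^k}{k\|\xi^k\|}\Big\|^2\leqslant\|v^k-w\|^2-\frac{2\eta}{Gk}+\frac1{k^2}.
$$

Summing over $k$ gives $\|v^k-w\|^2\to-\infty$, which is impossible. □

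Case (a) is the setting of the proof in [9]. By (2), it includes every path on which the multipliers have a finite limit. Case (b) includes bisection of a longest edge, since the longest edge is then at least halved every $n$ levels. With that rule, the conclusion holds for every instance of QCQP.

## 4. Algorithmic considerations

It remains to see what happens when the coefficients are unbounded and the boxes shrink very slowly. Feasibility of the limit, which is Lemma 3.3 of [9], survives.

**PROPOSITION 4.1.** *Under (2), the limit point of every infinite path is feasible, for any exhaustive partitioning process.*

*Proof.* Suppose that $g_i(\bar x)>a>0$. For large $k$ we have $a\leqslant\xi_i^k\leqslant\|\xi^k\|\leqslant G$, so $v_i^{k+1}\geqslant v_i^k+a/(Gk)$. Thus $\liminf\|v^k\|/\log k>0$.

On the other hand, (2), (3) and $\|v^k\|\leqslant1+\log k$ give $e_k=o(\log k)$. By (4) and (5), $(v^k)^T\xi^k\leqslant\bar z+e_k-f^0(x^k)=o(\log k)$. Since $\|\xi^k\|\geqslant a$, expanding the update gives

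$$
\|v^{k+1}\|^2\leqslant\|v^k\|^2+o\big((\log k)/k\big).
$$

Summation yields $\|v^k\|=o(\log k)$, a contradiction. □

Optimality does not survive. Consider the problem

$$
\begin{array}{lll}
\text{(EX)}&\text{Min}&-x_1-x_2-x_3-x_4\\
&\text{subject to}&2x_1x_2+2x_3x_4\leqslant0,\qquad 0\leqslant x_j\leqslant25,
\end{array}
$$

for which $z^*=-50$. Interval arithmetic gives the initial bounds $lb=-100$ and $ub_0=0$.

Use rule (1). Break ties in Step 1 in favor of the oldest box, and in Step 2 in favor of the minimizer of least norm. In Step 3 allow any test that deletes only points that are infeasible or satisfy $\hat L(x)>ub$. This includes tests based on marginal values or on probing the relaxation.

**PROPOSITION 4.2.** *With these choices, there is an exhaustive partitioning process for EX that produces an infinite path with $\delta_k^2=O(1/\log k)$ whose limit point is not optimal.*

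*Proof.* Let $H_k=\sum_{t=1}^k1/t$, $H_0=0$ and $\rho_k=20/\sqrt{H_k}$. Starting from $B^1=X$, split $B^k$ at $x_j=\rho_{\lceil k/4\rceil}$, where $j\equiv k\pmod4$, and let $B^{k+1}$ be the lower part. Split every other box by bisecting a longest edge. This process is exhaustive. The boxes $B^k$ shrink to the origin, whose value is $0>z^*$, and $\delta_k^2=O(1/\log k)$. We must check that the algorithm follows this path.

Write $B^k=\prod_j[0,r_j]$. At least one of the equalities $r_1=r_2$ and $r_3=r_4$ holds, and $r_j\geqslant\rho_{k-1}$ for $k\geqslant2$. Rule (1) gives $p_j=v$, so

$$
\hat L(x)=-\sum_jx_j+v\Big[(x_1+x_2)^2+(x_3+x_4)^2-\sum_jr_jx_j\Big].
$$

This function separates over the two pairs of variables. For a pair with equal edges it depends only on the sum of the two variables, and it is strictly decreasing where that sum is zero. The minimizer of least norm therefore has both of these variables equal and positive. Hence $g(x^k)>0$, and by induction $v^k=H_{k-1}$.

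At the root, $z_1=-100$. Step 3 changes nothing there, because $\hat L\leqslant0=ub$ and every facet contains a feasible point.

For $k\geqslant2$ we have $v^kr_j^2\geqslant400$. The feasible points $(0,0,r_3/2,0)$ and $(r_1,0,r_3/2,0)$ therefore satisfy

$$
\hat L\leqslant-v^kr_3^2/4\leqslant-100<z^*\leqslant ub .
$$

By symmetry, every facet of $B^k$ contains such a point. So Step 3 cannot shrink $B^k$. Moreover $z_k\leqslant-100$, so the bound of $B^k$ stays at $-100$ and Step 2 does not discard it.

At a feasible point, $\nabla g=2(x_2,x_1,x_4,x_3)$ is nonnegative and is supported on coordinates where $x_j=0$. Every feasible point is thus a Fritz John point, with multiplier $0$ for the objective, $1$ for the constraint and $\nabla g$ for the lower bounds. As $B^k$ contains infinitely many feasible points, Step 5 splits it.

Finally, no box has a bound below $-100$. Since ties go to the oldest box, each $B^k$ is selected after finitely many iterations. □

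On this path $e_k\geqslant f^0(x^k)+100\to100$. Thus Lemma 3.1 and Proposition 3.2 of [9] both fail if they are read with no restriction on the coefficients or on the rate of partitioning. The example also shows that $o(1/\log k)$ cannot be weakened to $O(1/\log k)$ in Proposition 3.2(b).

## 5. Conclusions and future work

When the error of the underestimates vanishes along a path, convergence of LagInt follows from the subgradient distance inequality with one suitably chosen vector $w$. The error vanishes for bounded coefficients under any exhaustive partitioning process, and for coefficients satisfying (2) when $\delta_k^2\log k\to0$.

Like the theorem of [9], these results concern the version with one normalized step per node. The experiments in [9] use deflected directions and a different step size, and it would be useful to know whether a similar argument applies to them.
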